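# The Parallel Round Complexity of Greedy Submodular $b$-Matching with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many rounds the parallel Local Lazy Greedy algorithm for submodular $b$-matching needs when the edge weights are random. For ordinary matching, $O(\log n)$ rounds are known to suffice on every $n$-vertex graph. For concave polynomial objectives this fails once capacities reach two, and the answer depends on the upper tail of the weight distribution. On the worst graph it is $\tilde\Theta(\sqrt n)$ for uniform weights, $\tilde\Theta(n^{1/(1+\gamma)})$ for tail exponent $\gamma$, and polylogarithmic for exponential weights. The upper bounds follow from one theorem about general locally dependent objectives. We also prove that, with uniform weights, every distributed algorithm needs polynomially many rounds to compute the Greedy solution.

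## 1 Introduction

We analyze the parallel running time of the Local Lazy Greedy algorithm of Ferdous, Pothen, Khan, Panyala and Halappanavar [1]. In each round, this algorithm selects all edges whose marginal gain is largest in their neighborhood. It computes a $1/3$-approximate submodular $b$-matching, and its work is nearly linear for bounded capacities.

The only bound on the number of rounds in [1] is $O(\beta n)$, where $\beta$ is the largest capacity. The authors ask what happens under random weight distributions and on different graph structures.

The linear case suggests an optimistic answer. Independent, identically distributed (i.i.d.) weights put the edges in a uniformly random order, and parallel greedy matching then ends in $O(\log n)$ rounds on every graph [2, 3]. With a submodular objective, however, a selected edge changes the gains of all other edges at its endpoints. Those edges now share a random offset, and the algorithm can be forced to work through these offsets almost in sorted order.

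Our contributions are as follows.

- For the concave polynomial objective of [1] and every fixed $\beta\ge2$, we find the exact exponent of the round complexity in terms of the tail of the weights (Theorem 2.4). For the parameters used in the experiments of [1], the complexity is $\tilde\Theta(\sqrt n)$.
- We prove an upper bound for every graph and every locally dependent objective whose gains are not too concentrated (Theorem 5.1). The weights need not be identically distributed. It follows that a small random perturbation of the gains gives polylogarithmic round complexity on all inputs with bounded capacities (Corollary 5.5).
- We show that no local reimplementation removes the obstacle. With capacities at most three and uniform weights, any distributed algorithm that outputs the Greedy solution needs $\tilde\Omega(n^{1/5})$ rounds (Theorem 7.1).

A tilde hides polylogarithmic factors. "With high probability" (w.h.p.) means with probability $1-o(1)$.

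## 2 Background

### 2.1 Submodular $b$-Matching with Random Weights

Let $G=(V,E)$ be a simple graph with $n\ge3$ vertices and integer capacities $1\le b(v)\le\beta$. Let $E(v)$ be the set of edges at $v$. A set $M\subseteq E$ is a *$b$-matching* if $|M\cap E(v)|\le b(v)$ for all $v$. An edge $e\notin M$ is *available* if $M\cup\{e\}$ is a $b$-matching. Its *gain* under the objective $f$ is $\rho_e(M)=f(M\cup\{e\})-f(M)$.

The objective depends on independent weights $w_e$, each with an atomless distribution whose support is an interval. We write $w_e$ as a continuous, strictly decreasing function of a uniform variable $U_e\in(0,1)$. The next assumption is the local dependence assumption of [1], with the role of the weights made explicit.

**Assumption 2.1.** The gain $\rho_e(M)$ depends only on $w_e$, the edges of $M$ adjacent to $e$, and their weights. It is positive, non-increasing in $M$, and continuous and strictly increasing in $w_e$.

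Almost surely, distinct available edges have distinct gains at every $M$, so we ignore ties. For fixed $M$ and fixed weights on $M$, define
$$x_e(M,g)=\Pr_{w_e}[\rho_e(M)>g].$$
This is continuous in $g$, and $\rho_e(M)>g$ holds exactly when $U_e<x_e(M,g)$.

**Definition 2.2 (Smoothness and range).** An instance is *$(\delta,\eta,p)$-smooth* if, for every $M$, all weights on $M$, every available $e$ and every $g>0$,
$$x_e(M,ge^{-\delta})-x\le\eta\min(x,1-x)+p,\qquad\text{where }x=x_e(M,g).$$
It has *range* $\Lambda$ if, with probability at least $1-n^{-2}$, all gains lie in a fixed interval $(g_{\min},g_{\max}]$ with $\ln(g_{\max}/g_{\min})\le\Lambda$.

### 2.2 Concave Polynomial Objectives and Their Round Complexity

The *load* $\ell_v$ of a vertex $v$ is the total weight of $M\cap E(v)$. For $0<\alpha\le1$, the *concave polynomial objective* is $f(M)=\sum_v\ell_v^\alpha$. An edge $e=(u,v)$ has gain $\phi(\ell_u,w_e)+\phi(\ell_v,w_e)$, where
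$$\phi(\ell,w)=(\ell+w)^\alpha-\ell^\alpha .$$
Assumption 2.1 holds. We write $h(\ell)=\phi(\ell,1)$. For $0<t\le1$,
$$t\,\phi(\ell,w)\le\phi(\ell,tw)\le t^\alpha\phi(\ell,w).\tag{2.1}$$
The first inequality is concavity in $w$. The second holds because $\phi(\ell,tw)=t^\alpha\phi(\ell/t,w)$ and $\phi$ is non-increasing in $\ell$. Scaling all weights by a common factor changes no comparison between gains.

**Definition 2.3 (Tail exponent).** A distribution has *tail exponent* $\gamma>0$ if, after scaling, its density is $\Theta((1-w)^{\gamma-1})$ on an interval $(a,1)$ and zero elsewhere. Here $0\le a<1$, and we require $a=0$ if $\gamma>1$.

Uniform distributions have $\gamma=1$, and $\mathrm{Beta}(1,\gamma)$ has tail exponent $\gamma$.

**Theorem 2.4.** *Fix $0<\alpha<1$ and $\beta\ge2$, and let the weights be i.i.d. Let $R(n)$ be the largest expected number of rounds of Local Lazy Greedy for the concave polynomial objective, over all $n$-vertex graphs with capacities at most $\beta$.*

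1. *If the weights have tail exponent $\gamma$, then $R(n)=\tilde\Theta(n^{1/(1+\gamma)})$.*
2. *If the weights are exponential, then $R(n)=O(\log^5n)$.*

The upper bounds are proved in Section 5 and the lower bound in Section 6.

## 3 Related Work

Locally dominant edges were introduced by Preis [4] and used in a distributed algorithm by Hoepman [5]. Blelloch, Fineman and Shun [2] proved that greedy matching in a random order takes $O(\log^2n)$ rounds. Fischer and Noever [3] improved this to $O(\log n)$. Extensions to vertex capacities are studied in [6, 7].

All of these results concern an order on the edges that is fixed in advance. We know of no earlier sublinear bound, and no polynomial lower bound under random weights, for the submodular algorithm.

| Setting (fixed $\beta$) | Rounds | Source |
|---|---|---|
| $\beta=1$, i.i.d. weights | $O(\log n)$ | [3] |
| Submodular, arbitrary weights | $O(n)$ | [1] |
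| Concave polynomial, uniform weights | $\tilde\Theta(\sqrt n)$ | Theorem 2.4 |
| Concave polynomial, tail exponent $\gamma$ | $\tilde\Theta(n^{1/(1+\gamma)})$ | Theorem 2.4 |
| Concave polynomial, exponential weights | $O(\log^5n)$ | Theorem 2.4 |
| Any distributed algorithm with the Greedy output, uniform weights | $\tilde\Omega(n^{1/5})$ | Theorem 7.1 |

*Table 1: Rounds needed to compute the Greedy solution on the worst graph.*

We take two ideas from [2]: dividing the sequential run into windows, and observing that a surviving vertex has had few chances to be matched. In our setting the edges competing within a window can still form a giant component. The main new step is to show that the part of this component touched by Greedy breaks into small pieces.

Our general input model is in the spirit of smoothed analysis [8]. The perturbation in Corollary 5.5 resembles the random shifts of Miller, Peng and Xu [9]. Polylogarithmic adaptivity for submodular maximization under matchoid constraints is already attainable by other algorithms [10], which do not reproduce the Greedy solution. The last step of Section 7 is the classical parity argument on a path [11].

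## 4 Greedy and Local Lazy Greedy

Greedy repeatedly selects the available edge of largest gain. Let $m_1,m_2,\dots$ be its edges, let $M_j=\{m_1,\dots,m_j\}$, and let $g_j=\rho_{m_j}(M_{j-1})$. The gains $g_j$ decrease. We write $M(g)=\{m_j:g_j>g\}$ and call it the state at *level* $g$. Every edge available at $M(g)$ has gain at most $g$.

An available edge is *locally dominant* if its gain exceeds that of every adjacent available edge. A *round* of Local Lazy Greedy adds all locally dominant edges. Lazy evaluation affects only the work within a round. There are at most $\min(\beta n,n^2)$ rounds.

### 4.1 Comparing the Two Algorithms

Call a set $I$ of Greedy edges *closed* if, together with each $m_j$, it contains all earlier Greedy edges adjacent to $m_j$. If $I$ is closed and $m_j\notin I$, then all edges of $I$ adjacent to $m_j$ lie in $M_{j-1}$. Hence
$$m_j\text{ is available at }I\quad\text{and}\quad\rho_{m_j}(I)\ge g_j.\tag{4.1}$$

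**Lemma 4.1.** *After every round, the solution of Local Lazy Greedy is a closed set of Greedy edges. The two algorithms have the same output.*

*Proof.* Let $I$ be closed and let $e$ be locally dominant at $I$. Take the first $m_j\notin I$ that equals $e$ or is adjacent to it. Such an edge exists, since otherwise $e$ would be available when Greedy stops.

By the choice of $j$, the edge $e$ is available at $M_{j-1}$, and $g_j\ge\rho_e(M_{j-1})\ge\rho_e(I)$. Now (4.1) and local dominance force $e=m_j$, so $I\cup\{e\}$ is closed. Unions of closed sets are closed, which proves the first claim. The final solution is a maximal $b$-matching contained in that of Greedy, so the two are equal. ∎

A *window* is a pair of levels $g>g'$. Associate two sets with it:

- $H$, the edges available at $M(g)$ whose gain there exceeds $g'$;
- $A$, the endpoints of the edges in $M(g')\setminus M(g)$.

The induced subgraph $H[A]$ contains $M(g')\setminus M(g)$. Also, $A$ is a vertex cover of $H$, because an uncovered edge would still be available at $M(g')$ with gain above $g'$.

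**Lemma 4.2.** *Suppose every component of $H[A]$ has at most $c$ vertices. Once Local Lazy Greedy has selected $M(g)$, it selects all of $M(g')$ within $\beta c$ further rounds.*

*Proof.* Let $I\supseteq M(g)$ be the current solution. In a given component, let $m_j$ be the earliest edge of $M(g')\setminus I$. It suffices to show that $m_j$ is locally dominant.

If it is not, then by (4.1) some adjacent available edge $d$ has $\rho_d(I)>g_j>g'$. Thus $d\in H$. Each endpoint of $d$ therefore lies in the given component or outside $A$. So every edge of $M_{j-1}$ that meets $d$ belongs to $I$. It follows that $d$ is available at $M_{j-1}$ with gain above $g_j$, a contradiction. ∎

### 4.2 What Greedy Reveals About the Weights

We use two consequences of Assumption 2.1.

*Deletion.* If no edge of a set $F$ lies in $M(g)$, then down to level $g$ the run agrees with the run in which $F$ is forbidden. The latter run does not depend on the weights in $F$.

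*Conditioning.* A *history* lists the edges selected up to a given step or level, with their weights. Greedy produces a given realizable history exactly when every unlisted edge loses all the comparisons in which it takes part. For an edge $e$ this says $U_e\ge y_e$, where $y_e$ is determined by the history. Hence, given the history, the unlisted $U_e$ are independent and uniform on $(y_e,1)$.

At level $g$, every available edge has $y_e\ge x_e(M(g),g)$. This description remains valid when each level is chosen from the history at the previous one. Further conditioning on events that concern single edges preserves independence.

**Lemma 4.3.** *Let $L=\beta\ln n$ and $0<\theta\le1/2$.*

1. *With probability at least $1-n^{-4}$, for every vertex $v$ and level $g$,*
$$\sum_{e\in E(v)\text{ available}}x_e(M(g),g)\le6L.\tag{4.2}$$
2. *Call an available edge* worn *at level $g$ if $x_e(M(g),g)>1-\theta$. The expected number of edges that are ever worn is at most $\theta\beta n$.*

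*Proof.* (1) Fix $v$ and $S\subseteq E(v)$ with $|S|\le\beta$. Condition on the weights outside $F=E(v)\setminus S$, and consider the run with $F$ forbidden. Suppose that at level $g$ of this run, the values $x_e$ of the edges of $F$ that could be added sum to more than $6L$. The true run agrees with it down to $g$ with probability at most $\prod(1-x_e)\le e^{-6L}$.

The agreement events for different levels are nested, so this bound covers all such $g$ at once. Any violation of (4.2) is an event of this kind, with $S=M(g)\cap E(v)$. There are at most $n^{\beta+1}$ pairs $(v,S)$, and $n^{\beta+1}e^{-6L}\le n^{-4}$.

(2) Let $Y_e$ be the supremum of $x_e$ along the run with $e$ forbidden, taken over the levels at which $e$ could be added. It is independent of $U_e$. If $U_e<Y_e$, then Greedy selects $e$. If $e$ is ever worn, then both $U_e$ and $Y_e$ exceed $1-\theta$. Therefore
$$\Pr[e\text{ is ever worn}]\le\theta\Pr[Y_e>1/2]\le2\theta\Pr[e\text{ is selected}].$$
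Summing over $e$ proves the claim, since at most $\beta n/2$ edges are selected. ∎

## 5 Upper Bound on the Number of Rounds

### 5.1 General Locally Dependent Gains

**Theorem 5.1.** *Let $L=\beta\ln n$, $\eta=1/(480L)$ and $p>0$. Under Assumption 2.1, on a $(\delta,\eta,p)$-smooth instance of range $\Lambda$, the expected number of rounds is*
$$O\big(L^2(1+\Lambda/\delta)+L^5np\big).$$

The proof applies to any priorities $\rho_e(M)$ with these properties, whether or not they come from a set function. We first record a standard percolation estimate.

**Lemma 5.2.** *Suppose a random graph on at most $n$ vertices contains each tree $F$ with probability at most $\prod_{e\in F}\pi_e$, where the $\pi_e$ sum to at most $1/10$ at each vertex. With probability at least $1-n^{-5}$, all components have $O(\ln n)$ vertices.*

*Proof.* There are at most $4^k$ rooted plane trees with $k$ edges. So the expected number of $k$-edge subtrees is at most $n(4/10)^k$. Take $k=\lceil7\ln n\rceil$. ∎

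**Choice of windows.** Put $s=c_0/(pL^2)$, where $c_0$ is a small absolute constant, and put $\theta=p/\eta$. We may assume $s\ge6$ and $\theta\le1/2$. Otherwise $p=\Omega(L^{-2})$, and the theorem follows from the bound $\beta n$.

Condition on the history at level $g$, and abbreviate $x_e=x_e(M(g),g)$. For $g'\in[ge^{-\delta},g]$, each available edge lies in $H$ independently with probability
$$q_e=\frac{(x_e(M(g),g')-y_e)^+}{1-y_e}\le\frac{x_e(M(g),g')-x_e}{1-x_e}.$$
If $x_e\le1/2$, smoothness bounds this by $2\eta x_e+2p$. If $1/2<x_e\le1-\theta$, it bounds this by $2\eta$. Hence
$$q_e\le4\eta x_e+2p\qquad\text{if $e$ is not worn.}\tag{5.1}$$

Set $q_e=0$ for unavailable edges, and define
$$\kappa(g')=\min_{B\subseteq V}\Big(\frac{|B|}{20}+\sum_{e:\,e\cap B=\emptyset}q_e\Big).$$
This function is continuous, and $\kappa(g)=0$. If $\kappa(ge^{-\delta})\le s$, take $g'=ge^{-\delta}$ and call the window *full*. Otherwise take the largest $g'$ with $\kappa(g')=s$ and call the window *short*. We start at $g_{\max}$ and continue until the level is at most $g_{\min}$.

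**Lemma 5.3.** *Condition on a history at the start of a window that satisfies (4.2). Let $z$ be the number of worn edges in $H$. With probability $1-O(n^{-5})$, every component of $H[A]$ has $O((1+z)\beta\ln^2n)$ vertices.*

*Proof.* Let $B$ attain the minimum in $\kappa(g')$, so that $|B|\le20s$. For $v\notin B$, the values $q_e$ on the edges from $v$ to $V\setminus B$ sum to at most $1/20$. Otherwise adding $v$ to $B$ would lower the minimum.

Let $W$ be the set of worn edges meeting $B$. Each has $x_e>1/2$, so (4.2) gives $|W|\le12L|B|$.

The variables $\tilde U_e=(U_e-y_e)/(1-y_e)$ are independent and uniform on $(0,1)$, and $e\in H$ exactly when $\tilde U_e<q_e$. Call an edge of $H\setminus W$ *light* if it meets $B$ and $\tilde U_e<2p$. Call the other edges of $H\setminus W$ *heavy*.

*Step 1: heavy edges.* By (5.1), an edge meeting $B$ is heavy with probability at most $4\eta x_e$. By (4.2), these bounds sum to at most $24\eta L=1/20$ at each vertex. So every vertex has expected heavy degree at most $1/10$, and the expected number of heavy edges is at most $\kappa(g')\le s$.

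Reveal which edges are heavy. By Lemma 5.2 and a Chernoff bound, with probability $1-O(n^{-5})$ they form components of size $O(\ln n)$ and there are $O(s+\ln n)$ of them. Assume this holds.

Let $X$ consist of $B$, the endpoints of the heavy edges, and the endpoints of $W$. Then $|X|=O(sL)$. Every edge of $H$ with an endpoint outside $X$ is light and has its other endpoint in $B$.

*Step 2: light edges.* For $v\in A\setminus X$, the first edge selected at $v$ in this window joins it to a vertex of $B$, which we call its *parent*. A parent has at most $\beta$ children. Let $\Gamma$ be the graph on $X$ obtained from the light edges within $X\cup A$ by merging each child into its parent and deleting loops.

We expose $\Gamma$ as follows. First reveal which edges inside $X$ are light. Then continue the Greedy run. Whenever a vertex outside $X$ receives its first edge of the window, reveal which of its other edges are light.

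Just before an edge is revealed in this way, we know only that it is not heavy and that $\tilde U_e\ge t$, for some $t\ge0$ determined by the run. By the conditioning principle, the edges revealed together are independent. Not being heavy excludes an interval of length $a\le4\eta$ lying above $2p$. If $t\ge2p$, the edge cannot be light. If $t<2p$, it is light with probability at most
$$\frac{2p-t}{1-a-t}\le\frac{2p}{1-a}\le4p.$$

For each $u\in B$ and $i\le\beta$, draw in advance an independent set $R_{u,i}\subseteq B$ that contains each vertex independently with probability $4p$. When the $i$th child of $u$ appears, couple its other light neighbors to lie in $R_{u,i}$. This is possible because each set is used at most once, and $(u,i)$ is determined before that set is examined. Thus $\Gamma$ is contained in a random graph on $X$ whose edges are independent, each with probability at most $4p(1+2\beta)\le12\beta p$.

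*Step 3: components.* Contract the heavy components in this random graph. Each contracted vertex has expected degree
$$O(\ln n)\cdot|X|\cdot12\beta p=O(sL^2p)=O(c_0),$$
which is at most $1/10$ for small $c_0$. By Lemma 5.2, with probability $1-n^{-5}$ each component contains $O(\ln n)$ contracted vertices.

Undoing the contractions and restoring the children shows that every component of $H[A]\setminus W$ has $O(\beta\ln^2n)$ vertices. The edges of $H\cap W$ join at most $z+1$ of these components into one. ∎

*Proof of Theorem 5.1.* There are at most $1+\Lambda/\delta$ full windows.

Consider a short window. If a fixed vertex set has size at most $s/(4\ln n)$, then the edges that miss it have $\sum q_e\ge s/2$, because $\kappa(g')=s$. So it covers $H$ with probability at most $e^{-s/2}$. There are at most $2e^{s/4}$ such sets, and $2e^{-s/4}\le1/2$.

Since $A$ covers $H$, its conditional expected size is at least $s/(8\ln n)$. The sizes $|A|$ sum to at most $\beta n$ over all windows. Hence the expected number of short windows is at most $8nL/s=O(L^3np)$.

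An edge belongs to $H$ in at most $2\beta$ windows, because each time one of its endpoints receives an edge. By Lemma 4.3(2), the expected sum of $z$ over all windows is at most $2\theta\beta^2n=O(L^3np)$.

By Lemmas 4.2 and 5.3, a window costs $O((1+z)L^2)$ rounds. A failure of Lemma 5.3 costs at most $n^2$ rounds, which adds $O(1)$ per window in expectation. Failures of (4.2) or of the range condition add $O(1)$ in total. Summing over the windows proves the theorem. ∎

### 5.2 Weight Distributions and Graph Structure

**Corollary 5.4.** *Fix $\beta$ and $0<\alpha\le1$. For the concave polynomial objective on any graph, the expected number of rounds is:*

1. *$\tilde O(n^{1/(1+\gamma)})$ for i.i.d. weights with tail exponent $\gamma$;*
2. *$O(\log^5n)$ for i.i.d. exponential weights;*
3. *$\tilde O(\sqrt{Kn})$ for independent weights in $(0,1)$ with densities at most $K$;*
4. *$O(\Delta\log n)$ for uniform weights on a fixed interval $[a,1]$ with $a>0$, where $\Delta$ is the maximum degree.*

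*Proof.* Let $d=\delta/\alpha$, and let $t$ be the weight at which a given edge has gain $g$. By (2.1), the left side of the smoothness condition is at most
$$P(t)=\Pr[te^{-d}<w_e\le t],$$
and $x=\Pr[w_e>t]$. In the first three cases, a union bound on the extreme weights gives logarithmic range.

(1) Take $\delta=n^{-1/(1+\gamma)}$, so that $d=o(\eta)$. If $\gamma\le1$, then $P(t)=O(d^\gamma)$.

Suppose $\gamma>1$. For $t\le1/2$ we have $P(t)=O(dt)$ and $\min(x,1-x)=\Omega(t)$. For $t>1/2$, put $\xi=(1-t)^+$. Then $P(t)=O(d(\xi+d)^{\gamma-1})$ and $\min(x,1-x)=\Omega(\xi^\gamma)$. So $P(t)\le\eta\min(x,1-x)$ unless $\xi=O(d/\eta)$.

In all cases, smoothness holds with $p=O((d/\eta)^\gamma)$, and Theorem 5.1 gives the bound.

(2) Take $d=\eta/(4\ln n)$. For $t\le2\ln n$,
$$P(t)\le2dte^{-t}\le\eta\min(e^{-t},1-e^{-t}).$$
For larger $t$, we have $P(t)\le1/n$. Apply Theorem 5.1 with $p=1/n$.

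(3) Apply Theorem 5.1 with $\delta=(Kn)^{-1/2}$ and $p=Kd$.

(4) Here $\Lambda=O(1)$. Use $O(\Delta)$ fixed windows with $P(t)\le1/(10\Delta)$. If a tree $F$ lies in $H$, then the run down to the start of the window agrees with the run in which $F$ is forbidden. Given the latter run, the gains on $F$ are independent. Thus $\Pr[F\subseteq H]\le(10\Delta)^{-|F|}$, and Lemmas 5.2 and 4.2 finish the proof. ∎

Favorable randomness can also be supplied by the algorithm itself. We use the approximation theorem of [1], which states the following for a normalized monotone submodular objective. Suppose each edge of a maximal $b$-matching had, when it was selected, at least $c\in(0,1]$ times the gain of every adjacent available edge. Then the $b$-matching is $c/(2+c)$-approximate.

**Corollary 5.5.** *Let $f$ be any normalized monotone submodular function whose gains depend only on adjacent edges, and let $0<\epsilon<1$. With suitably perturbed gains, Local Lazy Greedy is $(1/3-O(\epsilon))$-approximate w.h.p. and takes $O(\epsilon^{-1}L^3\log^2(n/\epsilon))$ rounds in expectation.*

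*Proof.* Assume $f\not\equiv0$. Let $f'(M)=f(M)+\tau|M|$, where $\tau=\epsilon n^{-2}\max_ef(\{e\})$. This changes every value by at most $\epsilon$ times the optimum.

Draw independent standard logistic variables $Z_e$ once. Multiply each gain of $e$ under $f'$ by $\exp(\lambda Z_e)$, where $\lambda=\epsilon/(10\ln n)$. With probability at least $1-n^{-2}$, all $|Z_e|\le5\ln n$. So the range is $O(\log(n/\epsilon))$, and on this event the quoted theorem applies to $f'$ with $c=e^{-\epsilon}$.

Shifting a logistic threshold by $d$ changes the tail probability $x$ by at most $(e^d-1)\min(x,1-x)$. Hence the priorities are $(\eta\lambda/2,\eta,p)$-smooth for every $p>0$, and Theorem 5.1 applies. ∎

## 6 Lower Bound on the Number of Rounds

The next theorem completes the proof of Theorem 2.4. It includes the parameters of the experiments in [1], namely $\alpha=1/2$, capacity $5$ and weights uniform on $[1,5]$.

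**Theorem 6.1.** *Fix $0<\alpha<1$, $\beta\ge2$ and a weight distribution with tail exponent $\gamma$. There are bipartite $n$-vertex graphs on which Local Lazy Greedy, with the concave polynomial objective and i.i.d. weights, w.h.p. takes $\Omega((n/\log n)^{1/(1+\gamma)})$ rounds.*

*Proof.* Take a complete bipartite graph with sides $S$ and $T$, where $|T|=N$ and $|S|=N+\lfloor N/(2\beta)\rfloor$. Call its edges *core* edges and give its vertices capacity $\beta$. Attach one pendant edge to each vertex of $S$. Then $n=\Theta(N)$. Put
$$\delta=(C_0\ln N/N)^{1/(1+\gamma)}$$
for a large constant $C_0$.

*The first phase.* Let $g^*=2(1-\delta)^\alpha$. A gain above $g^*$ requires a weight above $1-\delta$. An edge adjacent to a selected edge of such weight has gain at most $1+h(1-\delta)<g^*$. So $M(g^*)$ is a matching whose weights all exceed $1-\delta$.

W.h.p. only $o(N)$ pendant edges have weight above $1-\delta$. Then at least $N/(3\beta)$ vertices of $S$ are unmatched at level $g^*$. This remains true if the edges at any one vertex $y\in T$ are forbidden.

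By the deletion principle, $y$ is unmatched at level $g^*$ only if its edges to these unmatched vertices all have weight at most $1-\delta$. That has probability $\exp(-\Omega(N\delta^\gamma))$. Hence w.h.p. all of $T$ is matched, and the set $F$ of unmatched vertices of $S$ satisfies
$$N/(3\beta)\le|F|\le N/(2\beta).$$

Condition on such a history. The weights of the edges meeting $F$ are independent, and the conditioning excludes only values above $1-\delta$.

*Bands.* Fix $a<w'<w''<1$ with $2(w')^\alpha>1+h(1)$. Choose a constant $C$ with $C|h'|>4$ on $[w',w'']$. Inside this interval choose $k=\Omega(1/\delta)$ intervals of length $\delta$, in increasing order and separated by gaps of $C\delta$. Let $F_i$ consist of the vertices $v\in F$ whose pendant weight $w_v$ lies in the $i$th interval.

Call a core edge *good* if its weight is at least $1-2\delta$. Fix $y\in T$ and $i$. Each $v\in F$ independently lies in $F_i$ and has a good edge to $y$ with probability $\Omega(\delta^{1+\gamma})$. For large $C_0$, a union bound shows that w.h.p. every $y\in T$ has a good edge to every $F_i$. The rest of the proof is deterministic.

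After level $g^*$, every core edge has gain at most $1+h(1-\delta)<2(w')^\alpha$. So the first edge that Greedy selects at a vertex of $F_i$ is its pendant edge. By Lemma 4.1, the same holds for Local Lazy Greedy. Let $r_i$ be the first round in which a vertex of $F_i$ receives a core edge, with $r_i=\infty$ if there is none.

*If $r_{i+1}$ is finite, then $r_i<r_{i+1}$.* Suppose not. Let $(v,y)$ be selected in round $r_{i+1}$, with $v\in F_{i+1}$, and let $(u,y)$ be a good edge with $u\in F_i$. At the start of this round $u$ has no core edge, so $(u,y)$ is available. The load of $u$ is at most $w_u\le w_v-C\delta$, and the load of $v$ is $w_v$. By (2.1), the gain of $(u,y)$ is at least
$$h(w_u)+h(\ell_y)-4\delta>h(w_v)+h(\ell_y).$$
The right side is at least the gain of $(v,y)$, which contradicts local dominance.

*The round $r_k$ is finite.* Fix a constant $g$ with $2h(1)<g<h(w'')+h(1)$. Every core edge of $M(g)\setminus M(g^*)$ meets $F$, since the other core edges have gain at most $2h(1-\delta)<g$. There are thus at most $\beta|F|\le N/2$ such edges, and some $y\in T$ has only one edge in $M(g)$.

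If no vertex of $F_k$ ever received a core edge, then a good edge from $y$ to $F_k$ would be available at $M(g)$. Its gain would be at least $h(w'')+h(1)-4\delta>g$, which is impossible.

Therefore $r_1<r_2<\dots<r_k<\infty$, and there are at least $k=\Omega(1/\delta)$ rounds. ∎

## 7 Lower Bound for All Distributed Algorithms

The graph in Section 6 has constant diameter, so it leaves open whether another local algorithm could reach the Greedy solution quickly. We now rule this out in the LOCAL model.

In this model each vertex starts with an identifier, its capacity and its incident weights, and it may know $n$. It exchanges unbounded messages with its neighbors in synchronous rounds. At the end it reports its selected edges.

**Theorem 7.1.** *Consider the concave polynomial objective with $\alpha=1/2$, capacities at most $3$, and i.i.d. weights uniform on $[1,2]$. Any distributed algorithm that outputs the Greedy solution with probability at least $2/3$ on every graph needs $\tilde\Omega(n^{1/5})$ rounds.*

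The idea is that random loads make Greedy use up the layers of a long layered graph at equal rates. This forces it to pair the layers according to their parity.

*Proof.* Scale the weights to $[1/2,1]$. Let $k$ be a large multiple of $4$, and put
$$N=\lceil k^4\ln^2k\rceil,\qquad D=\lceil\ln^2N\rceil,\qquad\delta=2\sqrt{\frac{\ln N}{N}},\qquad\delta_0=\frac1{N\sqrt{\ln N}}.$$
The graph has three parts.

- There are layers $P_1,\dots,P_k$, each with $N$ *core* vertices of capacity $3$. *Link* $i$ is a complete bipartite graph between $P_i$ and $P_{i+1}$.
- Each core vertex $v$ has one pendant edge. We write its weight as $w_v=(1+t_v)/2$, so that $t_v$ is uniform on $[0,1]$.
- Each $P_i$ is completely joined to its own set $Q_i$ of $ND$ vertices of capacity $1$. Each vertex of $Q_i$ has $D$ pendant edges.

Thus $n=\tilde\Theta(k^5)$. W.h.p. the following statements hold.

(a) Among the edges of weight above $1-\delta_0$, at most $k$ are pendant at core vertices, at most $N$ are pendant at the sets $Q_i$, and $o(N)$ lie in each link.

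(b) Every vertex of every $Q_i$ has a pendant edge of weight at least $3/4$.

(c) In each layer and for all $t\in[0,1]$, the number of vertices with $t_v\le t$ is within $\delta N$ of $tN$.

(d) Any two sets of $\sigma=\lceil\delta N\rceil$ vertices in consecutive layers are joined by an edge with weight in $(1-\delta,1-\delta_0]$.

Statement (a) follows from Markov's inequality and a Chernoff bound. Statement (b) is a union bound, and (c) is the Dvoretzky–Kiefer–Wolfowitz inequality. Statement (d) fails with probability at most $kN^{2\sigma}e^{-\delta\sigma^2}=o(1)$.

*Initial loads.* As in Section 6, at level $2\sqrt{1-\delta_0}$ Greedy has selected a matching whose weights exceed $1-\delta_0$. By (a), each $Q_i$ then has at least $ND-2N$ unmatched vertices. The deletion argument of Section 6 shows that a given core vertex is unmatched with probability $\exp(-\Omega(ND\delta_0))=N^{-\omega(1)}$. So w.h.p. all core vertices are matched.

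Call a core vertex *regular* if this first edge is not its pendant edge. By (a), all but at most $k$ core vertices are regular.

From now on, an edge between $P_i$ and $Q_i$ has gain below $1.5$. It is never selected, since by (b) an unmatched vertex of $Q_i$ has a pendant edge of gain at least $\sqrt3$. Link edges have gain at most $2h(1-\delta_0)<0.83$. The pendant edge of a regular vertex with one selected edge has gain at least $\sqrt{1/2}+\sqrt{3/2}-1>0.93$.

Hence at level $0.9$ every regular vertex $v$ has exactly two edges, and its load lies in $[1+w_v-\delta_0,\,1+w_v]$. Only link edges remain available.

Call the edges selected after this level *late*. A late edge is *ordinary* if both its endpoints are regular. At most $2k$ late edges are not ordinary.

Put $\psi(t)=h((3+t)/2)$. This function is convex, and its derivative on $[0,1]$ lies between two negative constants. An available edge between regular vertices $u$ and $v$ has gain at most $\psi(t_u)+\psi(t_v)+O(\delta)$. If its weight exceeds $1-\delta$, then by (2.1) its gain is at least $\psi(t_u)+\psi(t_v)-O(\delta)$.

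*The layers are used at equal rates.* After $j$ ordinary edges have been selected, let $c_iN$ be the number of their endpoints in $P_i$. The mean of the $c_i$ is $\tau_j=2j/(kN)$. We prove by induction on $j$, as long as $\tau_j\le0.9$, that Greedy selects at least $j$ ordinary edges and that
$$\sum_i|c_i-\tau_j|=O(k\sqrt\delta)=o(1).\tag{7.1}$$
All implied constants below are absolute. The case $j=0$ is trivial.

Assume the claim up to $j$. The odd links pair up the layers, so some odd $i$ has $c_i+c_{i+1}\le2\tau_j$. By (7.1), both terms are at most $0.95$. By (c), the layer $P_i$ has at least $3\delta N-3k\ge\sigma$ unsaturated regular vertices with $t_v\le c_i+4\delta$. The same holds for $P_{i+1}$ with $c_{i+1}$.

By (d) and convexity, until another ordinary edge is selected there is an available edge between regular vertices with gain at least
$$\psi(c_i)+\psi(c_{i+1})-O(\delta)\ge2\psi(\tau_j)-O(\delta).$$
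So a next ordinary edge $(u,v)$ exists, and it satisfies $\psi(t_u)+\psi(t_v)\ge2\psi(\tau_j)-O(\delta)$.

Now update the $c_i$ to include this edge, write $\tau=\tau_{j+1}$, and let $\Psi(t)=\int_0^t\psi$. Sum the last inequality over the first $j+1$ ordinary edges. Since $\psi$ is decreasing, the total of $\psi(t_v)$ over their endpoints is at least $kN\Psi(\tau)-O(\delta kN)$. By (c), any $c_iN$ vertices of $P_i$ contribute at most $N\Psi(c_i)+O(\delta N)$. Therefore
$$\sum_i\Psi(c_i)\ge k\Psi(\tau)-O(k\delta).$$
The function $\Psi$ is strongly concave and the $c_i$ have mean $\tau$, so $\sum_i(c_i-\tau)^2=O(k\delta)$. The Cauchy–Schwarz inequality gives (7.1) for $j+1$.

*Parity.* Take the last $j$ with $\tau_j\le0.9$, and let $z_iN$ be the number of the first $j$ ordinary edges that lie in link $i$. Then $z_0=0$ and $z_{i-1}+z_i=c_i$. Alternating sums and (7.1) give $z_i=0.9-o(1)$ for every odd $i$.

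Each layer meets at most $N+k$ late edges. Together with (a), this shows that w.h.p. the Greedy solution has more than $N/2$ edges in every odd link and fewer than $N/2$ in every even link.

Assign the identifiers by a uniformly random permutation, and consider an algorithm with at most $k/4$ rounds. The neighborhoods that it sees from links $k/2$ and $k/2+1$ are isomorphic, and their weights and identifiers are identically distributed. So it outputs more than $N/2$ edges in either link with the same probability $\pi$. One of these links is odd and the other is even. Hence the algorithm agrees with Greedy with probability at most $\min(\pi,1-\pi)+o(1)\le1/2+o(1)$. Since $k=\tilde\Omega(n^{1/5})$, the theorem follows. ∎

We do not know whether the exponent $1/5$ is optimal. By Corollary 5.4, it cannot be raised above $1/2$.
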